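# AN ELEMENTARY PROOF OF THE STRONG APPROXIMATION FOR THE BOOTSTRAPPED SPACINGS PROCESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jammalamadaka and Qin approximated the bootstrapped empirical process of uniform spacings by a Gaussian process at the rate $n^{-1/4}(\log n)^{3/4}$, when the resample size is of the order of the sample size $n$. This paper gives a short proof of their theorem from a binomial tail bound, a deterministic linearization and textbook facts on Brownian motion. It uses neither the Komlós–Major–Tusnády construction nor any earlier approximation theorem. Their results for classes of functions are also rederived, from the standard theory of independent samples.

## 1. INTRODUCTION AND PRELIMINARIES

A sample of $n-1$ independent uniform points cuts $[0,1]$ into $n$ pieces, whose lengths $D_{1:n},\dots,D_{n:n}$ are the spacings used in many tests of fit. Let $Z_1,Z_2,\dots$ be independent and identically distributed (i.i.d.) with distribution function (d.f.) $F(t)=1-e^{-t}$, and let $\overline Z$ be the mean of the first $n$. The vector $(nD_{i:n})_{i\le n}$ has the law of $(Z_i/\overline Z)_{i\le n}$ (see (Pyke, 1965)), and we work with the latter.

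All d.f.s below are functions on $[0,\infty)$ that vanish at $0$. For a d.f. $G$ with finite mean $\mu$, put

$$\widehat G(t)=G(\mu t).\tag{1.1}$$

Rescaling $G$ does not change $\widehat G$. If $F_n$ is the empirical d.f. (e.d.f.) of $Z_1,\dots,Z_n$, then $\widehat F_n$ is the e.d.f. of the normalized spacings. Given the data, draw $Z_1^*,\dots,Z_m^*$ independently from $\widehat F_n$, and write $F_m^*$ for their e.d.f. and $\overline Z^*$ for their mean. The spacings process and its bootstrapped version are

$$\hat\nu_n=\sqrt n\,(\widehat F_n-F),\qquad \hat\nu_m^*=\sqrt m\,(\widehat F_m^*-\widehat F_n).\tag{1.2}$$

Let $\|\cdot\|$ be the supremum norm on $[0,\infty)$. For bounded integrable $h$ define

$$\Lambda h(t)=h(t)-te^{-t}\int_0^\infty h(s)\,ds,\qquad\text{so that}\quad \|\Lambda h\|\le\|h\|+\Big|\int_0^\infty h\Big|.\tag{1.3}$$

For a Brownian bridge $B$, the function $B\circ F$ is a.s. integrable, because $E|B(F(t))|\le e^{-t/2}$. The approximating Gaussian process $\widehat B$ is defined by

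$$\widehat B(F(t))=\Lambda(B\circ F)(t)=B(F(t))+te^{-t}\int_0^1F^{-1}\,dB.\tag{1.4}$$

Put $r_n=n^{-1/4}(\log n)^{3/4}$. We say that $X_n=O(a_n)$ *with high probability* (w.h.p.) if for every $\varepsilon>0$ there are constants $A,C$ with $\Pr\{|X_n|>Aa_n\}\le Cn^{-\varepsilon}$ for all $n\ge2$.

Aly *et al.* (1984) approximated $\hat\nu_n$ by (1.4) at the rate $r_n$, using the construction of Komlós, Major and Tusnády (1975) (KMT). For local refinements, which rest on a sharpened form of KMT, see (Bouzebda and Nessigha, 2026). Our subject is the main theorem of (Jammalamadaka and Qin, 1995), their Theorem 4, which gives the same rate for $\hat\nu_m^*$ when $m/n$ stays bounded away from $0$ and $\infty$. Their proof is the only one we know. It combines the theorem of Aly *et al.*, a second use of KMT, a bound for the increments of the Brownian bridge and three further lemmas, two of which are completed by reference to the arguments of Aly *et al.*

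The proof below replaces these estimates by bounds in a single metric on d.f.s. Closeness to $F$ in this metric, together with a bound on the support, is enough to linearize $G\mapsto\widehat G$. By the triangle inequality, the resample inherits this closeness from the sample, so one deterministic lemma serves for both. This is done in Section 2. In Section 3 we construct the Brownian bridge directly and prove the theorem. Section 4 is independent of these and treats Theorems 1–3 of (Jammalamadaka and Qin, 1995), on classes of functions.

## 2. LINEARIZATION OF THE SPACINGS PROCESS AND ITS BOOTSTRAP

For d.f.s $G$ and $H$ let

$$d(G,H)=\sup_{0\le s<t}\Big|\sqrt{G(t)-G(s)}-\sqrt{H(t)-H(s)}\Big|.$$

This is a metric. Since $|a^2-b^2|\le 2b|a-b|+|a-b|^2$ for $a,b\ge0$, the bound $d(G,H)\le\delta$ implies

$$|(G-H)(t)-(G-H)(s)|\le2\delta\,|H(t)-H(s)|^{1/2}+\delta^2,\qquad s,t\in[0,\infty].\tag{2.1}$$

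Let $J$ be the uniform d.f. on $[0,1]$. For a d.f. $V$ with $V(1)=1$, the definition gives at once

$$d(V\circ G,G)\le d(V,J).\tag{2.2}$$

The first lemma is the binomial inequality of Okamoto (1959) followed by a union bound.

**LEMMA 1.** *If $V$ is the e.d.f. of $k$ i.i.d. uniform variables, then for $x>0$*

$$\Pr\{d(V,J)>x+\sqrt{2/k}\}\le2k^2e^{-kx^2}.$$

*In particular, $d(V,J)=O(\sqrt{(\log k)/k})$ w.h.p.*

*Proof.* Let $\hat p$ be the empirical mass of a fixed subinterval of $(0,1]$ of length $p>0$. For $q>p$ put $z=\sqrt{q/p}$. Markov's inequality and $\log z\ge1-1/z$ give

$$\Pr\{\hat p\ge q\}\le z^{-kq}Ez^{k\hat p}\le z^{-kq}e^{kp(z-1)}\le e^{-k(\sqrt q-\sqrt p)^2}.$$

The same computation bounds $\Pr\{\hat p\le q\}$ for $0<q<p$. Hence $\Pr\{|\sqrt{\hat p}-\sqrt p|>x\}\le2e^{-kx^2}$.

Apply this to the at most $k^2$ intervals $(i/k,j/k]$. Every interval $(s,t]\subset(0,1]$ lies between two of them, the inner one possibly empty, whose lengths differ by at most $2/k$. The square roots of these lengths differ by at most $\sqrt{2/k}$, and the result follows. ∎

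The next two lemmas are deterministic, and their implied constants are absolute. In both,

$$0<\delta\le1/10,\qquad T=\delta^{-1/2}.$$

The decomposition in Lemma 2 is the usual one for spacings (see (Pyke, 1965; Shorack, 1972)). The point is that $d$ controls its remainder.

**LEMMA 2.** *If $d(G,F)\le\delta$ and $G(T)=1$, then $e^{-T}\le\delta^2$,*

$$|G(t)-F(t)|\le2\delta e^{-t/2}+\delta^2I(t\le T),\tag{2.3}$$

*and*

$$\|\widehat G-F-\Lambda(G-F)\|=O(\delta^{3/2}).\tag{2.4}$$

*Proof.* Put $h=G-F$. For $t\le T$, (2.3) is (2.1) with $s=\infty$. For $t\ge T$, the interval $(t,\infty)$ has no $G$-mass, so $e^{-t/2}\le\delta$ and $|h(t)|=e^{-t}\le\delta e^{-t/2}$. This proves the first two claims.

The mean $\mu$ of $G$ satisfies $\mu-1=-\int_0^\infty h$, so $|\mu-1|\le4\delta+\delta^2T\le5\delta\le1/2$. Moreover,

$$\widehat G(t)-F(t)-\Lambda h(t)=\big[F(\mu t)-F(t)-(\mu-1)te^{-t}\big]+\big[h(\mu t)-h(t)\big].$$

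By Taylor's formula in $\mu$, the first bracket is at most $(\mu-1)^2t^2e^{-t/2}=O(\delta^2)$ in absolute value. In particular, $F(\mu t)-F(t)=O(\delta)$ uniformly in $t$. By (2.1), the second bracket is therefore $O(\delta^{3/2})$. ∎

In the next lemma, $G$ plays the part of the sample and $V\circ G$ that of the resample.

**LEMMA 3.** *If $d(G,F)\le\delta/2$, $d(V,J)\le\delta/2$ and $G(T)=V(F(T))=1$, then*

$$\big\|\widehat{V\circ G}-\widehat G-\Lambda(V\circ F-F)\big\|=O(\delta^{3/2}).\tag{2.5}$$

*Proof.* By (2.2) and the triangle inequality, Lemma 2 applies to both $G$ and $V\circ G$. Subtracting the two expansions, we see that it suffices to prove $\|\Lambda R\|=O(\delta^{3/2})$, where

$$R=(V-J)\circ G-(V-J)\circ F.$$

For $t\le T$, (2.1) for the pair $V,J$ and then (2.3) give

$$|R(t)|\le2\delta|G(t)-F(t)|^{1/2}+\delta^2\le3\delta^{3/2}e^{-t/4}+3\delta^2.$$

For $t>T$ we have $R(t)=-e^{-t}$. As $\delta^2T=\delta^{3/2}$ and $e^{-T}\le\delta^2$, both $\|R\|$ and $\int_0^\infty|R|$ are $O(\delta^{3/2})$. Now use (1.3). ∎

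## 3. STRONG APPROXIMATION OF THE BOOTSTRAPPED PROCESS

When $V$ is a uniform e.d.f., the function $V\circ F$ in (2.5) is the e.d.f. of an ordinary exponential sample. It remains to couple one such sample with a Brownian bridge.

Skorokhod embedding was used to reach the rate $r_n$ for an empirical process by Brillinger (1969). We combine it with the representation of Rényi (1953) and the classical martingale decomposition of the e.d.f. (see (Shorack and Wellner, 1986, Chapter 6)). This controls both terms on the right of (1.3) at once.

**LEMMA 4.** *For each $m$ one can construct i.i.d. variables $Y_1,\dots,Y_m$ with d.f. $F$ and a Brownian bridge $B$ such that, if $H$ is the e.d.f. of the $Y_i$,*

$$\big\|\sqrt m\,\Lambda(H-F)-\widehat B\circ F\big\|=O(r_m)\qquad\text{w.h.p.}\tag{3.1}$$

*Proof.* Let $W$ be a Brownian motion, and let $\tau_1$ be the first time at which $W(t)-\min_{s\le t}W(s)=1$. (Up to sign, this is the embedding of Azéma and Yor (1979) for the centred exponential law.) By Lévy's theorem, $W-\min W$ has the law of $|W|$. Thus $\tau_1$ is distributed as the exit time of $W$ from $(-1,1)$, which has mean $1$ and a finite exponential moment.

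The variable $\xi_1=-\min_{s\le\tau_1}W(s)=1-W(\tau_1)$ is memoryless, by the strong Markov property at the hitting times of negative levels. It has mean $1$ by Wald's identity, so its d.f. is $F$. Restarting at $\tau_0=0,\tau_1,\tau_2,\dots$, we obtain i.i.d. pairs $(\tau_k-\tau_{k-1},\xi_k)$ with

$$W(\tau_k)=k-S_k,\qquad S_k=\xi_1+\dots+\xi_k.$$

By Rényi's representation, the variables $Y_{(k)}=\sum_{j\le k}\xi_j/(m-j+1)$, $1\le k\le m$, have the law of the order statistics of a sample from $F$. Let $Y_1,\dots,Y_m$ be these variables in an independent uniformly random order.

The function $m\int_0^t(1-H)$ is nondecreasing, equals $S_k$ at $t=Y_{(k)}$, and is constant after $Y_{(m)}$. Put $h=H-F$ and $k=mH(t)$. Since $\int_0^t(1-F)=F(t)$,

$$m\Big(h(t)+\int_0^th\Big)=k-m\int_0^t(1-H)=W(\tau_k)-\theta\,\xi_{k+1}\tag{3.2}$$

for some $\theta=\theta(t)\in[0,1]$.

Let $\ell=\sqrt{m\log m}$. Lemma 1 and (2.2) give $m\|h\|\le2m\,d(H,F)=O(\ell)$ w.h.p. For each integer $0\le j\le m$, Bernstein's inequality and the reflection principle give

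$$\Pr\{|\tau_j-j|>x\}\le2e^{-c\min(x^2/m,\,x)},\qquad \Pr\Big\{\sup_{s\ge0,\ |s-j|\le y}|W(s)-W(j)|>x\Big\}\le4e^{-x^2/(2y)},$$

with an absolute constant $c>0$. Take union bounds over $j$. Then, w.h.p. and uniformly in $t$, both $\tau_k$ and $mF(t)$ lie within $O(\ell)$ of $k$, and

$$W(\tau_k)-W(mF(t))=O(\sqrt{\ell\log m})=O(\sqrt m\,r_m).$$

Also $\max_{j\le m+1}\xi_j=O(\log m)$ w.h.p. In terms of the Brownian motion $w(u)=W(mu)/\sqrt m$, (3.2) becomes

$$\sqrt m\Big(h(t)+\int_0^th\Big)=w(F(t))+\rho(t),\qquad\|\rho\|=O(r_m)\quad\text{w.h.p.}\tag{3.3}$$

Take the standard representation $B(u)=(1-u)\int_0^u(1-v)^{-1}dw(v)$ of the Brownian bridge. It solves $B(u)+\int_0^uB(v)(1-v)^{-1}dv=w(u)$, that is,

$$B(F(t))+\int_0^tB(F(s))\,ds=w(F(t)).\tag{3.4}$$

Put $g=\sqrt m\,h-B\circ F$ and $D(t)=\int_0^tg$. Subtracting (3.4) from (3.3) gives $g+D=\rho$, whence $D(t)=\int_0^te^{s-t}\rho(s)\,ds$. Thus $\|D\|\le\|\rho\|$ and $\|g\|\le2\|\rho\|$. By (1.3), $\|\Lambda g\|\le3\|\rho\|$, which is (3.1). ∎

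We can now prove Theorem 4 of (Jammalamadaka and Qin, 1995). As in that paper and in (Bickel and Freedman, 1981), the resample is generated by the quantile transformation.

**THEOREM 1.** *Let $m=m(n)$ satisfy $0<\liminf m/n\le\limsup m/n<\infty$. The bootstrap samples and a sequence of Brownian bridges $B_n$, independent of the data, can be constructed so that the following holds. For every $\varepsilon>0$ there are constants $A,C$ such that, for all $n\ge2$,*

$$\Pr\Big\{\sup_{t\ge0}\big|\sqrt m\big(\widehat F_m^*(t)-\widehat F_n(t)\big)-\widehat B_n(F(t))\big|>An^{-1/4}(\log n)^{3/4}\Big\}\le Cn^{-\varepsilon}.\tag{3.5}$$

*Proof.* For each $n$ take $Y_1,\dots,Y_m$ and $B_n$ from Lemma 4, independently of the data. Let $V$ be the e.d.f. of the uniform variables $U_i=F(Y_i)$, so that $H=V\circ F$. Set

$$Z_i^*=\widehat F_n^{-1}(U_i)=F_n^{-1}(U_i)/\overline Z.$$

Given the data, these variables are i.i.d. with d.f. $\widehat F_n$. The e.d.f. of the $\overline ZZ_i^*$ is $V\circ F_n$, so scale invariance gives $\widehat F_m^*=\widehat{V\circ F_n}$.

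Fix $\varepsilon$, and let $\delta=a\sqrt{(\log n)/n}$ with $a$ a large constant. By enlarging $C$, we may assume that $n$ is large. Apply Lemma 1 to the $F(Z_i)$ and to the $U_i$. With (2.2), it gives $d(F_n,F)\le\delta/2$ and $d(V,J)\le\delta/2$ outside an event of probability $O(n^{-\varepsilon})$. Also $F_n(T)=H(T)=1$ outside an event of probability at most $(n+m)e^{-T}=O(n^{-\varepsilon})$.

Off these events, Lemma 3 with $G=F_n$ yields

$$\big\|\hat\nu_m^*-\sqrt m\,\Lambda(H-F)\big\|=O(\sqrt m\,\delta^{3/2})=O(r_n).$$

Adding (3.1) proves (3.5). ∎

**COROLLARY 1.** *In the setting of Theorem 1, $\|\hat\nu_m^*-\widehat B_n\circ F\|=O(r_n)$ a.s. Moreover, for every $\varepsilon>0$ there is an $A$ such that the conditional probability of the event in (3.5), given the data, is a.s. $O(n^{-\varepsilon})$.*

*Proof.* Use (3.5) with exponent $\varepsilon+2$. By Markov's inequality, the conditional probability exceeds $n^{-\varepsilon}$ with probability at most $Cn^{-2}$. Both claims follow from the Borel–Cantelli lemma. ∎

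The approximation of Aly *et al.* (1984) for simple spacings, an ingredient of the original proof, is here a by-product.

**COROLLARY 2.** *For each $n$, a version of $\hat\nu_n$ and a Brownian bridge $B_n$ can be constructed so that $\|\hat\nu_n-\widehat B_n\circ F\|=O(r_n)$ w.h.p.*

*Proof.* Use Lemma 4 with $m=n$ and take $Z_i=Y_i$. Then apply (2.4) to $G=F_n$, with $\delta$ as in the proof of Theorem 1. ∎

## 4. PROCESSES INDEXED BY FUNCTIONS

Scale invariance also shortens the treatment of classes of functions. Unlike Sections 2 and 3, this section relies on the general theory of i.i.d. empirical processes.

Let $P,P_n,\widehat P_n,P_m^*,\widehat P_m^*$ be the measures with d.f.s $F,F_n,\widehat F_n,F_m^*,\widehat F_m^*$, and let $\nu_n=\sqrt n(P_n-P)$. Write $f_c(t)=f(ct)$. For a class $\mathcal F$ and $0<\alpha<1$, let

$$\mathcal F_\alpha=\{f_c:\ f\in\mathcal F,\ |c-1|\le\alpha\},$$

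with envelope $M$. We make the usual measurability (permissibility) assumptions.

Parts (i)–(iii) below contain Theorems 1–3 of (Jammalamadaka and Qin, 1995). Indeed, their weighted integrability conditions imply $PM<\infty$ and $PM^2<\infty$ respectively. Their entropy conditions are the standard sufficient conditions for $\mathcal F_\alpha$ to be a Glivenko–Cantelli or a Donsker class (see (Pollard, 1984, Chapters II and VII)). Their continuity assumptions are not needed.

**THEOREM 2.** (i) *If $\mathcal F_\alpha$ is $P$-Glivenko–Cantelli and $PM<\infty$, then $\sup_{f\in\mathcal F}|\widehat P_nf-Pf|\to0$ a.s.*

(ii) *If $\mathcal F_\alpha$ is $P$-Donsker and $PM^2<\infty$, then, uniformly in $f\in\mathcal F$,*

$$\sqrt n(\widehat P_n-P)f=\nu_nf+\sqrt n\,P(f_{1/\overline Z}-f)+o_p(1).\tag{4.1}$$

(iii) *Under the conditions of* (ii), *let $m=m(n)\to\infty$. For almost every sequence $Z_1,Z_2,\dots$, uniformly in $f\in\mathcal F$,*

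$$\sqrt m(\widehat P_m^*-\widehat P_n)f=\sqrt m(P_m^*-\widehat P_n)f+\sqrt m\,\widehat P_n(f_{1/\overline Z^*}-f)+o_p(1),\tag{4.2}$$

*where $o_p(1)$ refers to the conditional probability.*

*Proof.* Put $a=1/\overline Z$. Then $\widehat P_nf=P_nf_a$ and $a\to1$ a.s.

(i) It suffices to show that $Pf_c\to Pf$ uniformly in $f$ as $c\to1$. Since $|f(y)|\le M(y/(1+\alpha))$,

$$|Pf_c-Pf|\le\int_0^\infty M\Big(\frac y{1+\alpha}\Big)\big|c^{-1}e^{-y/c}-e^{-y}\big|\,dy.$$

For $|c-1|\le\alpha$ the last factor is $O(e^{-y/(1+\alpha)})$, so dominated convergence applies.

(ii) We first show that

$$\sup_{f\in\mathcal F}P(f_c-f)^2\to0\qquad\text{as }c\to1.\tag{4.3}$$

The range $t>L$ contributes at most $4\int_L^\infty M^2dP$, which is small for large $L$. The hypotheses make $\mathcal F$ totally bounded in $L^2(P)$, so the functions $fI_{(0,2L]}$ form a totally bounded subset of $L^2(dt)$. Dilations on $L^2(dt)$ are strongly continuous and uniformly bounded for $c$ near $1$. They therefore converge to the identity uniformly on this subset. This handles the range $t\le L$ and proves (4.3).

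The remainder in (4.1) is exactly $\nu_n(f_a-f)$. It is uniformly $o_p(1)$ by (4.3) and the asymptotic equicontinuity of $\nu_n$ on $\mathcal F_\alpha$.

(iii) The variables $\overline ZZ_i^*$ form an ordinary bootstrap sample from $P_n$. Let $Q_m$ be their empirical measure, $\gamma_m=\sqrt m(Q_m-P_n)$ and $b=1/(\overline Z\,\overline Z^*)$. Then

$$\widehat P_m^*f=Q_mf_b,\qquad P_m^*f=Q_mf_a,\qquad\widehat P_nf_{1/\overline Z^*}=P_nf_b.$$

So the remainder in (4.2) is exactly $\gamma_m(f_b-f_a)$. By Chebyshev's inequality, $b\to1$ in conditional probability, for almost every data sequence.

For a Donsker class with square integrable envelope, $\gamma_m$ converges conditionally in law to the $P$-Brownian bridge, almost surely, as $m,n\to\infty$ (see (Giné and Zinn, 1990) for $m=n$ and (Præstgaard and Wellner, 1993) for general $m$). In particular, $\gamma_m$ is a.s. conditionally asymptotically equicontinuous on $\mathcal F_\alpha$ in the $L^2(P)$ metric. Together with (4.3), this proves (4.2). ∎
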